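\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title[Real eigenvalue asymptotics for quivers]{Universal asymptotics of the number of real eigenvalues for Gaussian representations of acyclic quivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two Gaussian matrices defining the real spherical ensemble form a random representation of the Kronecker quiver. We replace this by any quiver without oriented cycles, with dimensions $N\delta$ for any isotropic Schur root $\delta$. There are again $N$ eigenvalues, and for even $N\to\infty$ we find the asymptotics of the probability $p_{N,M}$ that $M$ of them are real. The local central limit theorem, the intermediate deviation rate function and the law $\log p_{N,0}\sim-\zeta(3/2)\mu_N/2$ are those of the spherical ensemble. The quiver enters them only through the mean $\mu_N\sim\ell\sqrt{N/2\pi}$, where $\ell$ is the length of a real moduli curve. For $M$ proportional to $N$ the rate is an electrostatic energy. The results apply to the number of real solutions in an infinite class of random Schubert problems.
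\end{abstract}
\maketitle

\section{Introduction}
For an $N\times N$ matrix of independent real standard Gaussians (GinOE), the mean number $\mu_N$ of real eigenvalues is asymptotic to $\sqrt{2N/\pi}$. For the real spherical ensemble $AB^{-1}$, with $A,B$ independent GinOE matrices, it is asymptotic to $\sqrt{\pi N/2}$ \cite{EKS94}. In these ensembles and some relatives, the probability $p_{N,M}$ of $M$ real eigenvalues can be computed exactly \cite{Ed97,FN07,FM11,FI16}.

There is evidence for a common asymptotic form of these probabilities. The law $\log p_{N,0}\sim-\zeta(3/2)\mu_N/2$ was proved for the GinOE in \cite{K+16}, and for its elliptic deformation in \cite{BMS25}, where it was suggested that it may be universal. Forrester \cite{Fo25} found the same law for the spherical ensemble. He also obtained the rate function for $M$ of order $\sqrt N$ and, under an electrostatic hypothesis modelled on \cite{GPTW16}, the rate for $M$ of order $N$. The former rate function then reappeared for the elliptic GinOE, where the question of universality was raised again \cite[Remark 1]{BJLS25}. These computations rely on explicitly known skew orthogonal polynomials. Our aim is to prove universality for a large class of ensembles without using such polynomials.

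The number $M$ records how the pair $(A,B)$ splits over $\mathbb R$: after changes of basis there are $M$ blocks of size one and $(N-M)/2$ of size two. The same question can be asked of any system of linear maps. Let $Q$ be a quiver, that is a finite directed graph, without oriented cycles. A representation $X$ of dimension $\beta=(\beta_x)$ assigns a $\beta_y\times\beta_x$ matrix $X_e$ to each arrow $e:x\to y$. Changes of basis act by $(gX)_e=g_yX_eg_x^{-1}$. Put
\[
\langle\beta,\beta'\rangle=\sum_x\beta_x\beta'_x-\sum_{e:x\to y}\beta_x\beta'_y .
\]
One calls $\delta$ a Schur root if a generic complex representation of dimension $\delta$ is indecomposable. For a generic representation of dimension $N\delta$ there are then three cases \cite{Ka82,Sc92}. If $\langle\delta,\delta\rangle=1$ it is a sum of $N$ copies of one fixed representation, and if $\langle\delta,\delta\rangle<0$ it is indecomposable. In both cases its real splitting is determined. In the remaining \emph{isotropic} case $\langle\delta,\delta\rangle=0$ it is a sum of $N$ non-isomorphic representations. These are labelled by points of the Riemann sphere, which we call its eigenvalues.

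So let $\delta$ be an isotropic Schur root, and let $X$ have dimension $N\delta$ and i.i.d.\ centred real Gaussian entries. Let $p_{N,M}$ be the probability that $X$ has $M$ real eigenvalues, equivalently $M$ real subrepresentations of dimension $\delta$. Write $Z_N(\xi)=\sum_Mp_{N,M}\xi^M$, and let $\mu_N$, $s_N^2$ be the mean and variance. The spherical ensemble is the case of two parallel arrows and $\delta=(1,1)$. The quiver need not be tame; see \cite{PW18} for isotropic Schur roots of wild quivers.

One constant will depend on $(Q,\delta)$. Put $\sigma_x=\delta_x-\sum_{e:x\to y}\delta_y$, and call a representation $V$ \emph{balanced} if at each vertex $x$
\begin{equation}\label{bal}
\sum_{e\text{ into }x}V_eV_e^*-\sum_{e\text{ out of }x}V_e^*V_e=\sigma_x\mathbf 1 .
\end{equation}
The real balanced representations of dimension $\delta$, modulo orthogonal changes of basis, form a closed curve (\S\ref{S21}). Let $\ell\in(0,\infty)$ be its length in the quotient of the Frobenius metric. For the spherical ensemble $\ell=\pi$. Finally set
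\[
\Lambda(s)=\frac1{\sqrt\pi}\int_0^\infty\log\Big(1-(1-s)e^{-u^2}\Big)du=-\frac12{\rm Li}_{3/2}(1-s).
\]

\begin{prop}\label{P1}
Let $Q$ have no oriented cycles, let $\delta$ be an isotropic Schur root, and let $N\to\infty$ through even integers. There is $c>0$ such that for each fixed $\xi\ge0$
\begin{equation}\label{main}
\log Z_N(\xi)=\ell\sqrt{\frac N{2\pi}}\,\Lambda(\xi^2)+{\rm O}(N^{1/2-c}).
\end{equation}
Moreover $\mu_N\sim\ell\sqrt{N/2\pi}$, $s_N^2\sim(2-\sqrt2)\mu_N$, and
\begin{equation}\label{lclt}
\sup_{M\ {\rm even}}\Big|s_Np_{N,M}-\sqrt{2/\pi}\,e^{-(M-\mu_N)^2/2s_N^2}\Big|\to0 .
\end{equation}
If $M$ is even and $M/\mu_N\to x\in[0,\infty)$, then
\begin{equation}\label{inter}
\frac{\log p_{N,M}}{\mu_N}\to\inf_{\xi>0}\big(\Lambda(\xi^2)-x\log\xi\big).
\end{equation}
In particular $\log p_{N,0}\sim-\frac12\zeta(3/2)\mu_N$.
\end{prop}

For $M$ of order $N$ the answer involves a potential $\varphi$, defined in \eqref{phi}, and the energy
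$\mathcal E(\mu)=\iint(\varphi(z)+\varphi(z')-\log|z-z'|)\,d\mu(z)d\mu(z')$.

\begin{prop}\label{P2}
Under the same assumptions, if $M$ is even and $M/N\to\alpha\in[0,1]$, then
\[
\frac{\log p_{N,M}}{N^2}\to-\frac12\Big(\min_{\mu(\mathbb R)\ge\alpha}\mathcal E(\mu)-\min_\mu\mathcal E(\mu)\Big),
\]
where $\mu$ runs over conjugation invariant probability measures on the sphere.
\end{prop}

For the spherical ensemble this reduces to the hypothesis of \cite{Fo25}. For the extended Dynkin diagrams of types $D$ and $E$ the length can be evaluated.

\begin{prop}\label{P3}
Let $Q$ be of type $\tilde D_{k+2}$ $(k\ge2)$, $\tilde E_6$, $\tilde E_7$ or $\tilde E_8$, with every vertex a source or a sink, and let $\delta$ be its minimal imaginary root. Then $\ell/\pi$ equals $(k+1)/\sqrt{2k}$, $\sqrt3$, $3\sqrt6/4$ or $\sqrt{15}/2$ respectively.
\end{prop}

Star shaped quivers give an application to real enumerative geometry. Suppose that a product of partial flag varieties of $\mathbb C^k$, with subspace dimensions $d_{ij}$, has dimension $k^2$, and that only scalars fix a generic point of it. Choose independent uniformly random flags in $\mathbb R^{Nk}$ with dimensions $Nd_{ij}$. Exactly $N$ complex $k$-planes meet these subspaces in dimensions at least $d_{ij}$, and Propositions \ref{P1} and \ref{P2} describe how many are real. For instance, $\tilde D_4$ is the problem of the $N$ lines meeting four random $(N-1)$-planes of $\mathbb{RP}^{2N-1}$. For large even $N$ the mean number of real lines is asymptotic to $\frac32\sqrt{\pi N/2}$. At $N=2$ it is $1.7262\ldots$, the opening example of the theory of expected numbers of real solutions in \cite{BL20}.

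Section \ref{S2} gives the joint eigenvalue distribution and proves Proposition \ref{P2}. Section \ref{S3} locates the zeros of $Z_N$. The main step is in Section \ref{S4}, where the kernel governing $Z_N$ is written as an integral of dimension independent of $N$, and is shown to be close to a heat kernel. Propositions \ref{P1} and \ref{P3} are proved in Section \ref{S5}.

Throughout, $N$ is even. Gaussian entries have variance $1/N$, which does not affect $p_{N,M}$. The norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$ on matrices are those of Frobenius. The positive constants $c,C$ depend on $(Q,\delta)$ and may change from line to line.

\section{The eigenvalue distribution and proof of Proposition \ref{P2}}\label{S2}
\subsection{Eigenvalues of a representation}\label{S21}
For $V,W$ of dimensions $\beta,\beta'$ consider the linear map
\[
d_{V,W}:(\phi_x)\mapsto(\phi_yV_e-W_e\phi_x)_{e:x\to y},\qquad\phi_x\in\mathbb C^{\beta'_x\times\beta_x},
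\]
and write $\phi\cdot V=d_{V,V}\phi$. Its kernel is ${\rm Hom}(V,W)$ and its cokernel is ${\rm Ext}(V,W)$. If $\langle\beta,\beta'\rangle=0$ it is square, and we put $R(V,W)=\det d_{V,W}$ \cite{Sc91}. Up to sign, $R$ is multiplicative over the diagonal blocks of a block triangular argument whenever the factors are defined. A change of basis multiplies $R$ by a character. In particular, if $\beta'=n\delta$ then $R$ has \emph{weight} $n$ in $V$, meaning that $R(gV,W)=\sigma(g)^nR(V,W)$ with $\sigma(g)=\prod_x(\det g_x)^{\sigma_x}$. Let $\mathcal S_n$ be the space of polynomials of weight $n$ on representations of dimension $\delta$. We use three known facts.

\begin{enumerate}
\item[(a)] \cite{Ka82,Sc92} $R$ is not identically zero on pairs of dimension $\delta$, and a generic representation of dimension $n\delta$ is a direct sum of $n$ of dimension $\delta$. The entries of an isotropic Schur root have no common factor.
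\item[(b)] \cite{DSW07} $\dim\mathcal S_n$ is the number of subrepresentations of dimension $\delta$ in a generic representation of dimension $(n+1)\delta$.
\item[(c)] \cite{Ki94} Call a representation semistable if some polynomial of positive weight is nonzero on it. Semistable representations form an abelian subcategory, whose simple objects are called stable. The stable classes of dimension $\beta$, if any, form an irreducible variety of dimension $1-\langle\beta,\beta\rangle$. The points of ${\rm Proj}\bigoplus_n\mathcal S_n$ classify semistable representations of dimension $\delta$ by their composition factors. Direct sums of stable representations are exactly those isomorphic to a balanced one, and the latter is unique up to unitary changes of basis.
\end{enumerate}

A \emph{flag} of type $(\beta_1,\dots,\beta_r)$ in $X$ is a chain of subrepresentations whose successive quotients $T_1,\dots,T_r$ have these dimensions. We always have $\langle\beta_i,\beta_j\rangle=0$ for $i<j$. The pairs formed by $X$ and a flag are then an irreducible variety of the same dimension as the space of $X$. Hence in a generic $X$ every flag has generic quotients.

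By (a), Hom and Ext vanish between generic representations of dimension $\delta$. So the only subrepresentations of dimension $\delta$ in a generic $T_1\oplus\dots\oplus T_n$ are the summands, and (b) gives $\dim\mathcal S_n=n+1$. If $f_1,f$ is a real basis of $\mathcal S_1$, it follows that $\bigoplus\mathcal S_n=\mathbb C[f_1,f]$. Put $t=f_1/f$. Since $R(V,V)=0$, there is a real polynomial $f_2$ with
\begin{equation}\label{res}
R(V,W)=f(V)f_2(W)\big(t(V)-t(W)\big)
\end{equation}
on pairs of dimension $\delta$. The \emph{eigenvalues} of $X\cong\bigoplus_{i\le n} T_i$ are the numbers $t(T_i)$. They are the zeros of the polynomial $P_X$ defined by $R(V,X)=f(V)^nP_X(t(V))$. For generic real $X$, a summand is real exactly when its eigenvalue is.

The balanced representations of a given dimension form a compact set. To see this, sum the traces of \eqref{bal} against a function of $x$ which increases along arrows. Let $\hat V_t$ be balanced of dimension $\delta$ with eigenvalue $t$. The maximum of $|F(V)|e^{-n\|V\|^2/2}$ over an orbit closure, if nonzero, is attained at a solution of \eqref{bal}. Therefore
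\begin{equation}\label{KN}
|F(V)|e^{-n\|V\|^2/2}\le|F(\hat V_{t(V)})|e^{-n\|\hat V_{t(V)}\|^2/2},\qquad F\in\mathcal S_n .
\end{equation}
Write $\|F\|_*$ for the supremum of the left side over complex $V$, and define
\begin{equation}\label{phi}
\varphi(t)=\tfrac12\|\hat V_t\|^2-\log|f(\hat V_t)|.
\end{equation}
By compactness $G(z,z')=|z-z'|e^{-\varphi(z)-\varphi(z')}$ is continuous on the square of the sphere.

A generic $T$ of dimension $\delta$ need not be stable, so we isolate the factor which carries its eigenvalue (compare \cite{PW18}). Composition factors can be varied independently, and ${\rm Proj}\bigoplus\mathcal S_n$ is a curve. So by (c), with finitely many exceptions $t$,
\[
\hat V_t\cong V_t\oplus S .
\]
Here $V_t$ is stable, of a fixed isotropic dimension $\gamma$ with $\langle\gamma,\delta\rangle=0$. The representation $S$ is a fixed sum of stable representations with open orbits, and can be taken real and balanced. For $U$ of dimension $\gamma$ put $t(U)=t(U\oplus S)$. This separates the stable classes.

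For real $t$ there is thus an isomorphism $h:\overline{V_t}\to V_t$. Then $h\bar h$ is a real scalar, which is positive because some $\gamma_x$ is odd. So $V_t$ has a real form, and maximising as in \eqref{KN} over its real orbit makes it real and balanced. Unitarily equivalent real representations are orthogonally equivalent. With compactness, this shows that $t$ identifies the curve of the Introduction with $\mathbb{RP}^1$. We choose $t\mapsto V_t$ semialgebraic. Being bounded, it has finite length, so $\ell<\infty$.

\subsection{The joint distribution}
The following is the quiver form of the real Schur decomposition \cite{EKS94,Ed97}. Let $\mathcal F$ be the product over the vertices of the real flag manifolds of type $(\beta_1,\dots,\beta_r)$. Its volume is computed from $|O(m)|=\prod_{j\le m}|S^{j-1}|$. For $F\ge0$ invariant under isomorphism,
\begin{equation}\label{flag}
\E\sum_{\text{real flags in }X}F(T_1,\dots,T_r)=|\mathcal F|\Big(\frac N{2\pi}\Big)^{\frac12\dim\mathcal F}\E\Big[F(T_1,\dots,T_r)\prod_{i<j}|R(T_i,T_j)|\Big],
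\end{equation}
where on the right the $T_i$ are independent and Gaussian.

Indeed, write $X=gT$ with $g$ orthogonal and $T$ block upper triangular. A tangent vector to $\mathcal F$ is given by lower blocks $\phi_{ji}$, $j>i$. It changes the $(j,i)$ block of $T$ by $d_{T_i,T_j}\phi_{ji}$, plus terms in blocks of $\phi$ further from the diagonal. So the Jacobian is $\prod|R(T_i,T_j)|$, and \eqref{flag} is the area formula.

Apply this with blocks of dimension $\delta$, and blocks of dimension $2\delta$ having non-real eigenvalues. By \eqref{res} the Jacobian is the modulus of the Vandermonde product $\Delta$ of all the eigenvalues, times one factor for each block. The constant in \eqref{flag} has the form $v_N/(v_1^Mv_2^L)$, where $L=(N-M)/2$ and $v_1,v_2=N^{{\rm O}(1)}$. A block of size one in position $i$ therefore carries the measure
\[
\nu_i(dt)=v_1^{-1}\E\big[|f(V)|^{N-i}|f_2(V)|^{i-1};\,t(V)\in dt\big].
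\]
A block of size two in positions $i,i+1$ likewise carries a measure $\nu_i^{\rm c}$ on the upper half plane.

Every ordering of the summands gives a flag. Comparing orderings when $L=0$ shows that $\nu_i=b_i\nu$ for a single measure $\nu$. Comparing them when $L=1$ shows that $\nu^{\rm c}_i=b_ib_{i+1}\nu^{\rm c}$ for a single $\nu^{\rm c}$. We normalise by $b_1b_2=1$. The real eigenvalues $x_j$ and the pairs $z_j,\bar z_j$ then have the distribution
\begin{equation}\label{law}
\frac{C_N}{M!\,L!}\,|\Delta(x,z,\bar z)|\prod_{j=1}^M\nu(dx_j)\prod_{j=1}^L\nu^{\rm c}(dz_j),
\end{equation}
with $C_N$ independent of $M$.

The passage to a Pfaffian is standard \cite{Si07,FN07}. Put $e(t)=(1,t,\dots,t^{N-1})^T$, identify two-forms with skew matrices, and set
\[
A_{\rm r}=\iint_{x<y}e(x)\wedge e(y)\,d\nu\, d\nu,\qquad A_{\rm c}=i\int e(z)\wedge e(\bar z)\,d\nu^{\rm c},\qquad A=A_{\rm r}+A_{\rm c}.
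\]
De Bruijn's formula gives $Z_N(\xi)=\Pf(\xi^2A_{\rm r}+A_{\rm c})/\Pf A$. Squaring,
\begin{equation}\label{det}
Z_N(\xi)^2=\det\big(1+(\xi^2-1)K\big),\qquad K(dx,y)=\int D(dx,du)\sgn(u-y),
\end{equation}
where $D(dx,dy)=e(y)^TA^{-1}e(x)\,\nu(dx)\nu(dy)$. The operator $K$ has rank at most $N$. Now $e(y)^TA^{-1}e(x)\Pf A$ is the top coefficient of $e(x)\wedge e(y)\wedge\exp A$. Comparing with \eqref{law}, and ordering $x_1<\dots<x_M$, we get
\begin{equation}\label{D}
D=\E\sum_{i\ne j}\sgn(j-i)(-1)^{j-i-1}\delta_{(x_i,x_j)} .
\end{equation}

\subsection{The electrostatic energy}
\begin{prop}\label{P4}
Uniformly in real polynomials $P$, of degree at most $N-1$ in the first line and $n=N-2$ in the others,
\begin{align}
\int|P|\,d\nu_1&=N^{{\rm O}(1)}\sup_{\mathbb R}|P|e^{-(N-1)\varphi},\label{m1}\\
\int|P(z)|^2|z-\bar z|\,d\nu^{\rm c}&=N^{{\rm O}(1)}\sup_{\mathbb C}|P|^2e^{-2n\varphi},\label{m2}\\
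\iint|x-y||P(x)P(y)|\,d\nu\,d\nu&\le N^C\sup_{\mathbb C}|P|^2e^{-2n\varphi}.\label{m3}
\end{align}
\end{prop}
\begin{proof}
The upper bound in \eqref{m1} follows from \eqref{KN}. So does \eqref{m3}, since $\nu\otimes\nu=\nu_1\otimes\nu_2$. For the lower bound in \eqref{m1} let $F=f^{N-1}P(t)$, and let $\hat V$ be a real balanced point where the supremum is attained. On the real ball of radius $1/N$ about $\hat V$ we have $|F|\le C|F(\hat V)|$. As $F$ has degree ${\rm O}(N)$, Markov's inequality gives $|F|\ge\frac12|F(\hat V)|$ on a ball of radius $cN^{-3}$, which suffices.

In \eqref{m2} we may take $P=P_W$, by homogeneity and continuity. Put $F=R(\cdot,W)\in\mathcal S_n$. The integral is $v_2^{-1}\E[|R(Y,W)|;\,{\rm disc}\,P_Y<0]$, with $Y$ of dimension $2\delta$. Unitary triangularisation gives
\[
|R(Y,W)|\le\|F\|_*^2e^{n\|Y\|^2/2}
\]
for all complex $Y$, and hence the upper bound. Equality holds at the realification $Y_0$ of a balanced point attaining $\|F\|_*$. Apply Cauchy's estimate to $R(Y_0+Y',W)e^{-n(Y',Y_0)}$. It shows that equality persists up to a factor $2$ for real $\|Y'\|\le cN^{-1/2}$. On realifications, ${\rm disc}\,P_Y$ is a fixed nonzero polynomial with values $\le0$. So it is at most $-N^{-C}$ somewhere in the inner half of this ball, and negative on a sub-ball of radius $N^{-C}$. This gives the lower bound.
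\end{proof}

Using \eqref{m2} and \eqref{m3} in \eqref{law} gives a bound needed later,
\begin{equation}\label{p2}
p_{N,2}\le N^Cp_{N,0}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{P2}]
Laplace's principle for the total masses of $\nu_1,\nu_2$ gives $b_1=e^{{\rm o}(N)}$. Applying \eqref{m1} and \eqref{m2} to one variable of \eqref{law} at a time,
\[
p_{N,M}=C_Ne^{{\rm o}(N^2)}\max\prod_{i<j}G(t_i,t_j).
\]
The maximum is over $M$ points of $\mathbb{RP}^1$ and $L$ conjugate pairs, and the factor within each pair is omitted. Truncation of $\log G$ and weak compactness bound the $\limsup$ of $N^{-2}\log\max$ by $-\frac12\min_{\mu(\mathbb R)\ge\alpha}\mathcal E$.

Conversely, write a minimiser as $\alpha\mu_{\rm r}+(1-\alpha)\mu_{\rm c}$, with both probability measures of finite energy and $\mu_{\rm r}$ on $\mathbb R$. Sample the real points from $\mu_{\rm r}$ and the pairs from $\mu_{\rm c}$, independently. The maximum of the logarithm is at least its mean, which gives the matching lower bound. Finally $\sum_Mp_{N,M}=1$ gives $N^{-2}\log C_N\to\frac12\min\mathcal E$.
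\end{proof}

\section{Zeros of the generating function}\label{S3}
For the spherical ensemble the zeros of $Z_N$ are visible in a product formula \cite{FM11}. In its place we use the following statement. It is a Pfaffian counterpart of Purbhoo's theorem on nonnegative Pl\"ucker coordinates \cite{Pu18}, and is in the spirit of \cite{HL72}.

\begin{prop}\label{P5}
If all principal Pfaffians of a real skew matrix $B$ are nonnegative, then $\sum_I\Pf B_I\prod_{i\in I}z_i\ne0$ whenever all ${\rm Re}\,z_i>0$.
\end{prop}
\begin{proof}
Let $\mathcal P_n$ consist of the nonzero polynomials $\Psi=\sum_{I\subset\{1,\dots,n\}}\psi_Iz^I$, with $\psi_I\ge0$ and all monomials of one parity, such that for all $I,J$
\begin{equation}\label{wick}
\sum_{k\in I\triangle J}(-1)^{|(I\triangle J)\cap[1,k)|}\psi_{I\triangle\{k\}}\psi_{J\triangle\{k\}}=0 .
\end{equation}
Principal Pfaffians satisfy these relations \cite{Kn96}. The class is preserved by cyclic shifts and positive rescalings of the variables, and by the inversion $\Psi\mapsto z_i\Psi|_{z_i\to1/z_i}$. The coefficients of $z_i^0$ and $z_i^1$ lie in $\mathcal P_{n-1}\cup\{0\}$.

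In terms of the fermionic operators $a_i,a_i^*$ on the basis $z^I$, \eqref{wick} says that $\sum_i(a_i\otimes a_i^*+a_i^*\otimes a_i)$ annihilates $\Psi\otimes\Psi$. This operator commutes with $T\otimes1+1\otimes T$ for $T=a_1^*a_2$ or $a_2^*a_1$. Hence $\mathcal P_n$ is also preserved by
\begin{equation}\label{hop}
\Psi\mapsto\Psi+\epsilon z_i(\partial_j\Psi)|_{z_i=0},\qquad j=i\pm1 \bmod n,\quad\epsilon\ge0 .
\end{equation}
Next evaluate the same tensor identity at a pair of points $z,z'$. Put $\rho_i=z_i'/z_i$ and $\Psi_i=\Psi(-z_1,\dots,-z_i,z_{i+1},\dots,z_n)$, and define $\Psi_i'$ from $z'$. Since $a_i^*\Psi=z_i(\Psi_{i-1}+\Psi_i)/2$ and $a_i\Psi=(\Psi_{i-1}-\Psi_i)/2z_i$, we obtain
\begin{multline}\label{W}
\sum_i(\rho_i+\rho_i^{-1})(\Psi_{i-1}\Psi'_{i-1}-\Psi_i\Psi'_i)\\
+\sum_i(\rho_i-\rho_i^{-1})(\Psi_{i-1}\Psi'_i-\Psi_i\Psi'_{i-1})=0 .
\end{multline}

Suppose some $\Psi\in\mathcal P_n$ has a zero $z$ with all ${\rm Re}\,z_i>0$, and take $n$ minimal. After rescaling, $|z_i|=1$ and $\sum\psi_I=1$. By compactness we may choose $(\Psi,z)$ to minimise $\vartheta=\max|\arg z_i|$, and $0<\vartheta<\pi/2$. Minimality of $n$ gives $\partial_i\Psi(z)\neq0$ for all $i$, so the implicit function theorem applies in each variable. No perturbation can lower $\vartheta$, and this has three consequences.

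First, all $|\arg z_i|$ equal $\vartheta$, so after inversions all $z_i=e^{i\vartheta}$. Second, the numbers $z_i\partial_i\Psi(z)$ have a common phase $\omega$. Otherwise $\sum\zeta_iz_i\partial_i\Psi=0$ would have a solution with all ${\rm Im}\,\zeta_i<0$. Third, and for the same reason, the $\epsilon$-derivative of \eqref{hop} at $z$, divided by $\omega$, has imaginary part $\le0$.

Let $-2\omega m_{jk}$ be the value of $\Psi$ at $z$ with the signs of $z_{j+1},\dots,z_k$ reversed. Then $\beta_k:=m_{k-1,k}=z_k\partial_k\Psi/\omega$ is positive. Also ${\rm Im}\,m_{k-1,k+1}\le0$, because $\omega m_{k-1,k+1}$ is the sum of the two derivatives \eqref{hop} for the pair $k,k+1$. Taking $\rho_i=-1$ on $(0,j]\cup(k,l]$ and $\rho_i=1$ elsewhere, \eqref{W} telescopes to
\begin{equation}\label{pl}
m_{0j}m_{kl}-m_{0k}m_{jl}+m_{0l}m_{jk}=0 .
\end{equation}
So $y_k=m_{0k}$ satisfies $y_0=y_n=0$, $y_1>0$ and
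\[
\frac{y_{k-1}}{\beta_k}+\frac{y_{k+1}}{\beta_{k+1}}=\frac{m_{k-1,k+1}}{\beta_k\beta_{k+1}}\,y_k .
\]
Multiply by $\bar y_k$ and sum over $k$. The left side is real, so $y_k\,{\rm Im}\,m_{k-1,k+1}=0$ for each $k$. By the recurrence all $y_k$ are then real, and by cyclic symmetry so are all $m_{jk}$.

Finally take $z'=(-\bar z_1,\bar z_2,\dots,\bar z_n)$ in \eqref{W}. The first sum vanishes. By \eqref{pl} the second equals $-8i\sin(2\vartheta)\,\beta_1\sum_k\beta_k$, which is nonzero. This is a contradiction.
\end{proof}

Approximate $\nu$ by measures with finitely many atoms $x_1<\dots<x_n$, so that $A_{\rm r}$ converges. The contribution of a set $I$ of atoms to $\Pf(\xi^2A_{\rm r}+A_{\rm c})$ is $\xi^{|I|}$, times their masses, times the top coefficient of $\bigwedge_{i\in I}e(x_i)\wedge\exp A_{\rm c}$. This coefficient is an integral of $|\Delta|$, so it is nonnegative. By Wick's formula it equals $\Pf A_{\rm c}\Pf B_I$ with $B_{ij}=e(x_j)^TA_{\rm c}^{-1}e(x_i)$. By Proposition \ref{P5} and Hurwitz's theorem, the zeros of $Z_N$ are purely imaginary. Thus
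\begin{equation}\label{bern}
Z_N(\xi)=\prod_{j=1}^{N/2}(1-\lambda_j+\lambda_j\xi^2),\qquad0<\lambda_j<1 .
\end{equation}

\section{Asymptotics of the kernel}\label{S4}
\subsection{An integral of fixed dimension}
Let $\beta$ be $\gamma$ or $\delta$. Put $m_x=N\delta_x-2\beta_x$, $\tau_x=m_x-\sum_{e:x\to y}m_y$ and $d=\sum\beta_x^2$. Note that $\tau_x-N\sigma_x$ is independent of $N$. For $V,V'$ of dimension $\beta$ and $Y=V\oplus V'$ define
\begin{equation}\label{I}
I(V,V')=\int\exp\Big(\frac N2\sum_{e:x\to y}\tr J_x^{-1}Y_e^TJ_yY_e\Big)\prod_x(\Pf J_x)^{-\tau_x}\,dJ_x .
\end{equation}
Here $dJ_x$ is the invariant probability measure on skew symmetric unitary matrices of size $2\beta_x$. The Pfaffian is normalised to be $1$ at $\Omega=\left(\begin{smallmatrix}0&\mathbf 1\\-\mathbf 1&0\end{smallmatrix}\right)$.

\begin{prop}\label{P6}
For either choice of $\beta$, the measure $D$ is the image under $(V,V')\mapsto(t(V),t(V'))$ of
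\begin{equation}\label{dual}
\pm C_\beta N^{d/2}\sgn\big(t(V')-t(V)\big)\,|R(V,V')|\,I(V,V')\,\PP(dV)\PP(dV').
\end{equation}
Here $\PP$ is the real Gaussian law, the sign $\pm$ does not depend on $V,V'$, and
\[
C_\beta=\prod_x\frac{2^{\beta_x}(2\pi)^{\beta_x^2/2}}{|O(\beta_x)|^2\prod_{0\le i<\beta_x}(2i)!}.
\]
\end{prop}
\begin{proof}
Consider flags of type $(\beta,\beta,m)$, with quotients $V,V',W$, in a generic real $X\cong\bigoplus T_i$. We claim that the real flags correspond to ordered pairs of real eigenvalues, and that $R(V,W)R(V',W)$ has the sign $(-1)^{j-i-1}$ appearing in \eqref{D}. For $\beta=\delta$ this follows from $R(V,W)=f(V)^{N-2}P_W(t(V))$, since $N$ is even.

Let $\beta=\gamma$, and let $U_i$ be the composition factor of $T_i$ of dimension $\gamma$. We have $R(T_i,T_i)=0$, while $R(S,T_i)\ne0$ by \eqref{res} and genericity. So $R(U_i,T_i)=0$, and the stable representation $U_i$ embeds in $T_i$. In any flag $V$ and $V'$ are generic, hence stable and without extensions between them. The flags are therefore the chains $U_i\subset U_i\oplus U_j$.

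Each stable summand $S'$ of $S$ has ${\rm Hom}(U_i,S')=0$, and so $\langle\gamma,\dim S'\rangle\le0$. These numbers sum to zero, so they all vanish. Thus $R(\cdot,T_i/U_i)$ is a multiple of $R(\cdot,S)$. As a function of $U$, $R(U,W)$ is then a constant times
\[
f(U\oplus S)^{N-2}R(U,S)^2\prod_{l\ne i,j}\big(t(U)-t(T_l)\big),
\]
and the claim follows.

We now apply \eqref{flag}. By the duplication formula its constant is
\begin{equation}\label{cf}
C_\beta N^{d/2}\prod_xN^{\beta_xm_x}\kappa(m_x,\beta_x)^{-1},\qquad\kappa(m,k)=\prod_{0\le i<k}\frac{(m+2i)!}{(2i)!}.
\end{equation}
It remains to average $R(Y,W)$ over $W$. For an $m\times2k$ matrix $\psi$ of Grassmann variables and an entire function $F$ on skew matrices,
\begin{equation}\label{bos}
\pm\int F(\psi^T\psi)\,d\psi=\Pf(\partial)^mF(0)=\kappa(m,k)\int(\Pf J)^{-m}F(J)\,dJ .
\end{equation}
This is the bosonisation formula of \cite{LSZ08}. The first equality is checked on exponentials. For the second, both sides extract the component of $F$ along $\Pf^m$ under the action of $U(2k)$. The constant comes from the Cayley identity $\Pf(\partial)\Pf^s=s(s+2)\cdots(s+2k-2)\Pf^{s-1}$ \cite{CSS13}.

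First let $W$ have variance one, and write
\[
R(Y,W)=\pm\int\exp\sum_{e:x\to y}\tr\eta_e^T(\psi_yY_e-W_e\psi_x)\,d\eta\,d\psi .
\]
Averaging over $W_e$ replaces its term by $-\frac12\tr\eta_e(\psi_x^T\psi_x)\eta_e^T$. Treat the vertices in an order compatible with the arrows. When $x$ is reached the integrand depends on $\psi_x$ only through $\psi_x^T\psi_x$, which \eqref{bos} replaces by $J_x$. The Gaussian integral over $\eta_e$, for each $e:x\to y$, then gives
\[
\pm(\Pf J_x)^{m_y}\exp\big(\tfrac12\tr J_x^{-1}Y_e^T\psi_y^T\psi_yY_e\big),
\]
so the procedure continues. Rescaling $Y$ and $W$ by $\sqrt N$, we conclude that
\[
\E R(Y,W)=\pm I(V,V')\prod_xN^{-\beta_xm_x}\kappa(m_x,\beta_x).
\]
This product cancels the one in \eqref{cf}.
\end{proof}

\subsection{The heat kernel}
Let $\Sigma\subset\mathbb{RP}^1$ be a finite set containing $\infty$, off which $V_t$ is stable and analytic in $t$. Equation \eqref{bal} says that $(\phi\cdot V,V)=\sum\sigma_x\tr\phi_x$ for all $\phi$. Differentiating, tangent vectors to the real balanced set are orthogonal to $\phi\cdot V$ for symmetric $\phi$. This applies to $dV_t/dt$, and to $\phi'\cdot V$ for skew $\phi'$. So after orthogonal changes of basis and an increasing reparametrisation, $V_t$ becomes a curve $V(\theta)$, $0<\theta<\ell$, such that away from $\Sigma$
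\begin{equation}\label{hor}
\|\dot V\|=1,\qquad(\dot V,\phi\cdot V)=0\quad\text{for all }\phi .
\end{equation}
From now on $D$ and $K$ are written in the variable $\theta$.

Call $\theta$ \emph{good} if $t$ has chordal distance at least $N^{-\epsilon}$ from $\Sigma$, and \emph{bad} otherwise. A continuous positive semialgebraic function on $\mathbb{RP}^1\setminus\Sigma$ lies between $N^{-C\epsilon}$ and $N^{C\epsilon}$ at good points, with $C$ independent of $\epsilon$. This applies to $d\theta/dt$, to $1+\|\ddot V\|$, to $|f(V\oplus S)|$, and to the least nonzero singular value of $\phi\mapsto\phi\cdot V$. The kernel of the last map is the scalars. By Puiseux expansion the bad set has length ${\rm O}(N^{-c\epsilon})$.

\begin{prop}\label{P7}
For small enough $\epsilon$, uniformly in good $\theta$ and all $\theta'$,
\[
\frac{K(d\theta,\theta')}{d\theta}=\sqrt{\frac N{2\pi}}\,e^{-N(\theta-\theta')^2/2}+{\rm O}(N^{1/8}).
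\]
\end{prop}
\begin{proof}
Use \eqref{dual} with $\beta=\gamma$. Put $k=\sum\gamma_x$, and let $a=(d-k)/2$ be the dimension of the space of skew $\phi$. Write $V=V(\theta)$. Let $j_{\rm a}$ and $j_{\rm s}$ be the Jacobians of $\phi\mapsto\phi\cdot V$ on skew $\phi$, and on symmetric $\phi$ of total trace zero. The sign $\simeq$ means equality up to a factor $1+{\rm O}(N^{-3/8})$.

\emph{Integration along orbits.} The real stable representations with parameter $\theta$ are $oe^\phi V$. Here $o$ is orthogonal modulo $\pm1$, and $\phi$ is symmetric of total trace zero. Replacing $V$ by $oe^\phi V$, in either argument of \eqref{dual}, multiplies the density by $e^{{\rm O}(\|\phi\|)}e^{-NH(\phi)}$, where by \eqref{bal}
\[
H(\phi)=\tfrac12\|e^\phi V\|^2-\tfrac12\|V\|^2-\log\sigma(e^\phi)=\|\phi\cdot V\|^2+{\rm O}(\|\phi\|^3).
\]
As $H$ is convex along rays, $H\ge N^{-C\epsilon}\min(\|\phi\|,\|\phi\|^2)$. The Jacobian of $(o,\phi,\theta)$ is $j_{\rm a}j_{\rm s}e^{{\rm O}(\|\phi\|)}$. The Frobenius volume of the set of $o$ is $2^{a/2-1}\prod|O(\gamma_x)|$. By Laplace's method, we may therefore evaluate $|R|I$ at $V(\theta)$ and replace $\PP(dV)$ by a density in $\theta$ which is
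\begin{equation}\label{L1}
\simeq e^{-N\|V\|^2/2}\Big(\frac N{2\pi}\Big)^{(a+1)/2}2^{-(k+1)/2}j_{\rm a}\prod_x|O(\gamma_x)| .
\end{equation}

\emph{Distant points.} For real $Y$ the integrand of \eqref{I} has modulus
\begin{equation}\label{mod}
\exp\Big(\frac N2\|Y\|^2-\frac N4\|J\cdot Y\|^2\Big),
\end{equation}
and for complex $Y$ its modulus is at most $e^{N\|Y\|^2/2}$. As $I$ is a polynomial of degree ${\rm O}(N)$, it follows that $|I(V,V')|\le e^{N(\|V\|^2+1)/2}\|V'\|^{CN}$ for $\|V'\|\ge1$. So $V'$ outside a large fixed ball contributes an exponentially small amount.

Let $V'$ be real and in this ball, and put $\eta=\|J\cdot Y\|$. The block $J_{11}$ is skew, hence orthogonal to the scalars, so $\|J_{11}\|\le N^{C\epsilon}\eta$. Then $J_{21}$ is within $N^{C\epsilon}\eta$ of a unitary $g$, and $\|V'-gV\|\le N^{C\epsilon}\eta$. If $\eta\le N^{-0.495}$, this forces $s:=\theta(V')-\theta$ to satisfy $|s|\le N^{-0.49}$. By \eqref{L1} and \eqref{mod}, the region $|s|>N^{-0.49}$ therefore contributes less than any power of $N$.

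\emph{Nearby points.} Let $V'=V(\theta+s)$ with $|s|\le N^{-0.49}$. The map $d_{V,V'}$ sends the identity to $V-V'=-s\dot V+{\rm O}(N^{C\epsilon}s^2)$. By \eqref{hor},
\begin{equation}\label{L2}
|R(V,V')|\simeq|s|\,k^{-1/2}j_{\rm s}j_{\rm a}.
\end{equation}

The integrand of \eqref{I} is unchanged when all $J_x$ are multiplied by one phase. The only skew endomorphisms of $V\oplus V$ are the multiples of $\Omega$. So by \eqref{mod} we may restrict to distance $N^{-0.48}$ from the circle $e^{i\vartheta}\Omega$. Write $J=\Omega e^{i\Xi}$ with
\[
\Xi=\phi_0\otimes\mathbf 1+\sum_{l=1}^3\phi_l\otimes\mathbf q_l .
\]
Here $\phi_0$ is real symmetric, the other $\phi_l$ are real skew, and the $\mathbf q_l$ are the $2\times2$ quaternion units. In these coordinates the circle has length $2\pi\sqrt k$. The density of $dJ$ at $\Xi=0$ is
\[
\rho=(2\pi)^{-d}\prod_x\prod_{0\le i<\gamma_x}(2i)! ,
\]
as one sees by taking $F=\exp(\frac m2\tr\Omega^{-1}J)$ in \eqref{bos} and letting $m\to\infty$.

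The exponent in \eqref{I} is $\frac N2(e^{i\Xi}Y,V'\oplus V)$, and $\Pf J_x=e^{i\tr\Xi_x/2}$. The terms of order $N\Xi$ cancel by \eqref{bal}, and those of order $Ns\,\Xi$ vanish by \eqref{hor}. For $\|\Xi\|\le CN^{-0.48}$ the logarithm of the integrand is thus
\[
N(V,V')-\frac N2\sum_{l=0}^3\|\phi_l\cdot V\|^2+{\rm O}(N^{-0.44+C\epsilon}).
\]
Consequently
\begin{equation}\label{L3}
I(V,V')\simeq e^{N(V,V')}\,2\pi\sqrt k\,\rho\,\Big(\frac{2\pi}N\Big)^{(d+2a-1)/2}j_{\rm s}^{-1}j_{\rm a}^{-3}.
\end{equation}
As $\E R(V,W)^2\ge0$, this also shows that the sign in \eqref{dual} is $+$.

Multiply $C_\gamma N^{d/2}$ by \eqref{L2}, by \eqref{L3}, and by \eqref{L1} at $\theta$ and at $\theta+s$. The Jacobians and group volumes cancel, as do all occurrences of $a$, $d$ and $k$. The exponentials combine to $e^{-N\|V-V'\|^2/2}\simeq e^{-Ns^2/2}$. What is left is
\[
\frac{D(d\theta,d\theta')}{d\theta\,d\theta'}\simeq\pi\Big(\frac N{2\pi}\Big)^{3/2}s\,e^{-Ns^2/2},\qquad s=\theta'-\theta .
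\]
Integrating against the sign function in \eqref{det} completes the proof.
\end{proof}

\subsection{The exceptional points}
Near $\Sigma$ we have no asymptotics, and a bound on rank takes their place. Fix $\epsilon$ as in Proposition \ref{P7}. Let $K_0$ be the operator on $L^2(\mathbb R/\ell\mathbb Z)$ with the periodised kernel $\sqrt{N/2\pi}\,e^{-N(\theta-\theta')^2/2}$. Its eigenvalues are $e^{-2\pi^2j^2/N\ell^2}$, $j\in\mathbb Z$.

\begin{prop}\label{P8}
The operators $K$ and $K_0\oplus0$ can be realised on one Hilbert space so that their difference is $E_1+E_2$, where $E_1$ has trace norm ${\rm O}(N^{1/2-c})$, and $E_2$ has rank ${\rm O}(N^{1/2-c})$ and norm at most $N^C$.
\end{prop}
\begin{proof}
Now use \eqref{dual} with $\beta=\delta$. Then $I$ has weight $N-2$ in each argument. So \eqref{KN} improves the bound $|I|\le e^{N\|Y\|^2/2}$ to $|I|\le Ce^{(N-2)\|Y\|^2/2}$. By \eqref{res}, $K(d\theta,\theta')$ is thus the image of $\sgn f(V)\,F_{\theta'}(V)\,\PP(dV)$, for some $F_{\theta'}\in\mathcal S_{N-1}$ with $\|F_{\theta'}\|_*\le N^C$.

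Put $\hat V=V(\theta)\oplus S$. For $V$ with parameter $\theta$ we have $F_{\theta'}(V)=(f(V)/f(\hat V))^{N-1}F_{\theta'}(\hat V)$. Hence
\[
K(d\theta,\theta')=w(d\theta)\,\chi(\theta,\theta'),\qquad\chi(\theta,\theta')=F_{\theta'}(\hat V)e^{-(N-1)\|\hat V\|^2/2},
\]
where by \eqref{KN} the signed measure $w$ has total variation $\|w\|\le N^C$.

For real $V_0$, the entire function
\[
Z\mapsto F_{\theta'}(V_0+Z)\,e^{-(N-1)((Z,V_0)+\|V_0\|^2/2)}
\]
is at most $N^C$ for $\|Z\|\le2N^{-1/2}$. For $\|Z\|\le N^{-1/2}$ it is approximated, to any prescribed power of $N$, by its Taylor polynomial of degree ${\rm O}(\log N)$. The curve $\hat V$ has unit speed. So on each interval of length $N^{-1/2}$ avoiding $\Sigma$, all the functions $\chi(\cdot,\theta')$ are this close to one space of dimension $(\log N)^C$.

Work on $L^2(d\theta)\oplus L^2(w_{\rm b})$, where $w_{\rm b}$ is $|w|/(N\|w\|)$ restricted to the bad set. Place the good part of $w$ on the first summand and the bad part on the second. This splits $K=K_{\rm g}+K_{\rm b}$ by rows and leaves its determinant unchanged.

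The bad set is covered by ${\rm O}(N^{1/2-c})$ of the above intervals. So $K_{\rm b}$, whose norm is at most $N^C$, is within $N^{-4}$ in Hilbert--Schmidt norm of an operator of rank ${\rm O}(N^{1/2-c})$. In the same way $K_{\rm g}$ is within $N^{-4}$ of rank $N^{1/2}(\log N)^C$. Here we first discard the rows where $|dw/d\theta|>N^{10}\|w\|$; they have measure at most $N^{-10}$, and the kernel is ${\rm O}(\sqrt N)$ on them. All ranks are ${\rm O}(N)$, so both errors are also small in trace norm.

By Proposition \ref{P7}, and since $w_{\rm b}$ has mass at most $1/N$, the operator $K_{\rm g}-1_{\rm good}K_0$ has Hilbert--Schmidt norm ${\rm O}(N^{1/8})$. Up to a small error in trace norm it has rank $N^{1/2}(\log N)^C$. Its trace norm is therefore ${\rm O}(N^{3/8}(\log N)^C)$. Finally, the trace norm of $1_{\rm bad}K_0$ is at most $\big(\tr(1_{\rm bad}K_0)\tr K_0\big)^{1/2}={\rm O}(N^{1/2-c})$.
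\end{proof}

\section{Intermediate deviations and proofs of Propositions \ref{P1} and \ref{P3}}\label{S5}
\subsection{The generating function and the region about the mean}
Put
\[
h_N(s)=\log|\det(1+(s-1)K)|-\log|\det(1+(s-1)K_0)|.
\]
By \eqref{det} and \eqref{bern}, $h_N$ is harmonic off $(-\infty,0]$, and $h_N(1)=0$. Let $B_s$ be the norm of $(s-1)(1+(s-1)K_0)^{-1}$, and let $\varsigma_j$ be the singular values of $K-K_0$. Weyl's inequality and Proposition \ref{P8} give
\begin{equation}\label{up}
h_N(s)\le\sum_j\log(1+B_s\varsigma_j)\le C(1+B_s)N^{1/2-c}.
\end{equation}
Harnack's inequality turns this one-sided bound into $h_N={\rm O}(N^{1/2-c})$, locally uniformly and together with all derivatives.

The logarithm of $\det(1+(s-1)K_0)$ is a Riemann sum for $2\ell\sqrt{N/2\pi}\,\Lambda(s)$. This proves \eqref{main} for $\xi>0$. Differentiating at $\xi=1$ gives the asymptotics of $\mu_N$ and $s_N^2$. By \eqref{bern}, $M/2$ is a sum of independent Bernoulli variables with diverging variance. As in \cite{FM11}, \eqref{lclt} then follows from \cite{Be73}.

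\subsection{Probability of no real eigenvalues}
With $c$ as in \eqref{up}, put $\eta=N^{-c/4}$. In the disk $|s-1|<1-\eta/2$ we have $B_s\le2/\eta$. So Harnack's inequality bounds $|h_N(\eta)|$ and $|h_N(2\eta)|$ by $C\eta^{-2}N^{1/2-c}$. Since $\Lambda(s)-\Lambda(0)={\rm O}(\sqrt s)$, both $\log Z_N(\sqrt\eta)$ and $\log Z_N(\sqrt{2\eta})$ equal $\ell\sqrt{N/2\pi}\,\Lambda(0)+{\rm O}(N^{1/2-c/8})$.

Put $y_j=\eta\lambda_j/(1-\lambda_j)$. Then $\sum y_j=\eta p_{N,2}/p_{N,0}\le N^C$ by \eqref{p2}. Hence
\[
0\le\log\frac{Z_N(\sqrt\eta)}{Z_N(0)}=\sum_j\log(1+y_j)\le C\log N\sum_j\log\frac{1+2y_j}{1+y_j}.
\]
The last sum is $\log Z_N(\sqrt{2\eta})-\log Z_N(\sqrt\eta)={\rm O}(N^{1/2-c/8})$. This proves \eqref{main} at $\xi=0$, with a smaller $c$. Here $\Lambda(0)=-\frac12\zeta(3/2)$.

\subsection{Intermediate deviations}
Let $x>0$. The function $\xi\partial_\xi\Lambda(\xi^2)$ increases from $0$ to $\infty$. Choose $\xi_N$ so that the law $p_{N,M'}\xi_N^{M'}/Z_N(\xi_N)$ has mean $M$. Then $\xi_N$ converges to the minimiser in \eqref{inter}. Under this law $M'/2$ is a sum of independent Bernoulli variables with integer mean, so the mean is a mode \cite{Da64}. Thus
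\[
1/N\le p_{N,M}\,\xi_N^M/Z_N(\xi_N)\le1,
\]
which gives \eqref{inter}.

If $x=0$, unimodality gives $p_{N,0}\le p_{N,M}\le\xi^{-M}Z_N(\xi)$. Let $N\to\infty$ and then $\xi\to0$. This completes the proof of Proposition \ref{P1}.\hfill$\square$

\subsection{Evaluation of the length}
Let $\Gamma\subset SU(2)$ be the binary dihedral, tetrahedral, octahedral or icosahedral group. Its order is $2h$, with $h=2k,12,24,60$. We use the McKay correspondence as in \cite{Lu92}. The vertices of $Q$ are the irreducible representations $\rho_x$ of $\Gamma$, and $\dim\rho_x=\delta_x$. After transposing if necessary, the sources are those with $\rho_x(-1)=1$. Each arrow carries an intertwiner $\mathbb C^2\otimes\rho_x\to\rho_y$ of norm one, unique up to a phase.

Tensoring with these intertwiners identifies representations of dimension $\delta$, isometrically, with equivariant pencils $V(u)$, $u\in\mathbb C^2$, from the even to the odd part of $\mathbb C[\Gamma]$. Let $e_\pm$ be the normalised even and odd parts of the identity element. For $v\in\mathbb C^2$ define
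\[
V_v(u)\,ge_+=\det(gv,u)\,ge_-,\qquad g\in\Gamma .
\]
These pencils are diagonal in orthonormal bases, so
\[
(V_v,V_{v'})=h\,(v,v'),\qquad(\phi\cdot V_v,V_{v'})=(v,v')\sum_x\sigma_x\tr\phi_x .
\]
Thus $V_v$ is balanced for unit $v$, and its class corresponds to the orbit of $v$ in $\mathbb{CP}^1$. Along $v=(\cos\vartheta,\sin\vartheta)$ it moves normally to the orbits, with speed $\sqrt h$.

The group $\Gamma/\{\pm1\}$ is the rotation subgroup of a reflection group with $m=k+1,6,9,15$ mirrors. Choose coordinates in which a given mirror is $\mathbb{RP}^1$. The axis of each $g\in\Gamma$ lies in some mirror, so $\bar g$ is conjugate to $g^{-1}$. Hence $g\mapsto\overline{\rho_x(\bar g)}$ is equivalent to $\rho_x$. Working along the tree from the trivial representation, we obtain bases in which $\rho_x(\bar g)=\overline{\rho_x(g)}$ and the intertwiners are real. As $Q$ is a tree, these choices alter $V_v$ only by a unitary change of basis. So $V_v$ is real along each mirror.

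The curve defining $\ell$ is therefore the boundary of one of the $2h$ triangles cut out by the mirrors. Each mirror has length $\pi$ in $\vartheta$, so this boundary has length $\pi m/h$ in $\vartheta$. Hence $\ell=\pi m/\sqrt h$, which is Proposition \ref{P3}.\hfill$\square$

\begin{remark}
We have not treated odd $N$, quivers with oriented cycles (the GinOE is the case of one loop), or dimension vectors which are not multiples of a Schur root. The exponent $c$ in \eqref{main} comes from semialgebraic estimates and is not explicit.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Be73} E.A. Bender, Central and local limit theorems applied to asymptotic enumeration, J. Combin. Theory A 15 (1973).
\bibitem{BL20} P. B\"urgisser and A. Lerario, Probabilistic Schubert calculus, J. Reine Angew. Math. 760 (2020).
\bibitem{BJLS25} S.-S. Byun, J. Jalowy, Y.-W. Lee and G. Schehr, Moderate-to-large deviation asymptotics for real eigenvalues of the elliptic Ginibre matrices, arXiv:2511.09191.
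\bibitem{BMS25} S.-S. Byun, L. Molag and N. Simm, Large deviations and fluctuations of real eigenvalues of elliptic random matrices, arXiv:2305.02753.
\bibitem{CSS13} S. Caracciolo, A.D. Sokal and A. Sportiello, Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians, Adv. Appl. Math. 50 (2013).
\bibitem{Da64} J.N. Darroch, On the distribution of the number of successes in independent trials, Ann. Math. Statist. 35 (1964).
\bibitem{DSW07} H. Derksen, A. Schofield and J. Weyman, On the number of subrepresentations of a general quiver representation, J. London Math. Soc. 76 (2007).
\bibitem{Ed97} A. Edelman, The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law, J. Multivariate Anal. 60 (1997).
\bibitem{EKS94} A. Edelman, E. Kostlan and M. Shub, How many eigenvalues of a random matrix are real?, J. Amer. Math. Soc. 7 (1994).
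\bibitem{Fo25} P.J. Forrester, Asymptotics of the real eigenvalue distribution for the real spherical ensemble, arXiv preprint, August 2025.
\bibitem{FI16} P.J. Forrester and J.R. Ipsen, Real eigenvalue statistics for products of asymmetric real Gaussian matrices, Linear Algebra Appl. 510 (2016).
\bibitem{FM11} P.J. Forrester and A. Mays, Pfaffian point process for the Gaussian real generalised eigenvalue problem, Probab. Theory Related Fields 154 (2012).
\bibitem{FN07} P.J. Forrester and T. Nagao, Eigenvalue statistics of the real Ginibre ensemble, Phys. Rev. Lett. 99 (2007).
\bibitem{GPTW16} L.C. Garc\'ia del Molino, K. Pakdaman, J. Touboul and G. Wainrib, The real Ginibre ensemble with $k=O(n)$ real eigenvalues, J. Stat. Phys. 163 (2016).
\bibitem{HL72} O.J. Heilmann and E.H. Lieb, Theory of monomer-dimer systems, Comm. Math. Phys. 25 (1972).
\bibitem{Ka82} V.G. Kac, Infinite root systems, representations of graphs and invariant theory II, J. Algebra 78 (1982).
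\bibitem{K+16} E. Kanzieper, M. Poplavskyi, C. Timm, R. Tribe and O. Zaboronski, What is the probability that a large random matrix has no real eigenvalues?, Ann. Appl. Probab. 26 (2016).
\bibitem{Ki94} A.D. King, Moduli of representations of finite dimensional algebras, Quart. J. Math. 45 (1994).
\bibitem{Kn96} D.E. Knuth, Overlapping Pfaffians, Electron. J. Combin. 3 (1996).
\bibitem{LSZ08} P. Littelmann, H.-J. Sommers and M.R. Zirnbauer, Superbosonization of invariant random matrix ensembles, Comm. Math. Phys. 283 (2008).
\bibitem{Lu92} G. Lusztig, Affine quivers and canonical bases, Publ. Math. IH\'ES 76 (1992).
\bibitem{PW18} C. Paquette and J. Weyman, Isotropic Schur roots, Transform. Groups 23 (2018).
\bibitem{Pu18} K. Purbhoo, Total nonnegativity and stable polynomials, Canad. Math. Bull. 61 (2018).
\bibitem{Sc91} A. Schofield, Semi-invariants of quivers, J. London Math. Soc. 43 (1991).
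\bibitem{Sc92} A. Schofield, General representations of quivers, Proc. London Math. Soc. 65 (1992).
\bibitem{Si07} C.D. Sinclair, Averages over Ginibre's ensemble of random real matrices, Int. Math. Res. Not. (2007).
\end{thebibliography}
\end{document}
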